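# A Smoothed Analysis of Real-Time Recurrent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time recurrent learning (RTRL) computes untruncated gradients of a recurrent network from a stream of data. For a dense network with $n$ units it stores $n^3$ numbers. Existing methods that reduce this to the $n^2$ numbers occupied by the weights are biased, noisy, or restricted to special recurrences. We show that these concessions can be avoided once the weights are perturbed by fresh Gaussian noise of relative size $\eta$ at each step. For arbitrary weights, bounded nonlinearities and inputs, and with no stability assumption, we compute every gradient of the perturbed network to relative error $\epsilon$. The memory is $\min\{n^3,n^2/\eta\}$ up to one logarithmic factor, and we prove that no algorithm can use less. With rank parameter two and a constant noise level, the amortized time is $O(n^2)$ per step, which is the cost of running the network. The method splits the gradient into a recent part and a delayed part, and stores the latter in low rank. Its analysis rests on a new bound on the singular values of products of perturbed Jacobians.

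## 1. Introduction

Online learning of recurrent networks seeks the gradient of the current loss without storing the whole history. It is used in reinforcement learning under partial observability (Irie et al., 2024), in the adaptation of brain–computer interfaces (Shalev-Merin, 2026), and in models of synaptic plasticity (Murray, 2019; Bellec et al., 2020).

The classical solution, RTRL (Williams & Zipser, 1989), maintains the derivative of every unit with respect to every weight. As an example, take a fully connected tanh network with $n$ units. Running it takes $O(n^2)$ memory and $O(n^2)$ operations per step, whereas RTRL takes $O(n^3)$ memory and $O(n^4)$ operations. Schmidhuber (1992) reduced the amortized time to $O(n^3)$, but the memory stayed cubic.

It is a long-standing question whether accurate, untruncated gradients of a dense network can be obtained in about $n^2$ memory. We study it through smoothed analysis (Spielman & Teng, 2004): the network and the data are arbitrary, and the weights are slightly perturbed at each step. Three obstacles stand in the way. First, the matrix stored by RTRL generally has $n$ comparable singular values, so it cannot simply be replaced by a low-rank matrix. Second, old contributions need not decay, so they cannot be discarded. Third, the network sees the noise through its state and might undo it at later steps. Its Jacobians are therefore dependent, and results on products of independent matrices do not apply directly.

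Our approach is to wait before compressing. Recent inputs are kept in a buffer. Once a block of inputs has been seen, we identify the few state directions through which everything before that block still acts, and we retain sensitivities only along those directions.

**Contributions.** First, we prove that a product of $s$ perturbed Jacobians has numerical rank $\tilde O(1+n/(\eta^2s))$, for every network and every input sequence. Second, we give an online algorithm that returns each gradient to relative error $\epsilon$, whether gradients vanish, persist or explode. At a constant noise level it improves both the memory and the amortized time of Schmidhuber's method by a factor of nearly $n$. Third, we prove a lower bound that matches the algorithm's memory at every noise level. For dense networks the smoothed memory complexity is therefore $\tilde\Theta(\min\{n^3,n^2/\eta\})$. All results concern the gradient of the perturbed network. We do not claim that it approximates the gradient of the unperturbed one.

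## 2. Related Work

Exact gradients are available from backpropagation through time (BPTT), whose memory grows with the sequence, and from RTRL. Schmidhuber (1992) and Williams & Zipser (1995) combine the two by backpropagating within blocks and carrying the full sensitivity matrix between blocks. Our algorithm uses their block structure.

Cheaper methods fall into three groups; see Marschall et al. (2020) for a review. The first drops terms of the gradient, either by age (Williams & Peng, 1990) or by path (Murray, 2019; Bellec et al., 2020; Menick et al., 2021). This can work well empirically (Shalev-Merin, 2026), but the bias is uncontrolled in general. The second keeps an unbiased random approximation (Tallec & Ollivier, 2018; Mujika et al., 2018; Benzing et al., 2019), at a price in variance (Cooijmans & Martens, 2019). Benzing et al. (2019) prove optimality of their update within a fixed Kronecker-sum format. The third restricts the recurrence to be element-wise (Mozer, 1989; Zucchet et al., 2023; Irie et al., 2024), which is exact for a single recurrent layer. None of these methods guarantees a small relative error for dense networks in subcubic memory.

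Our work also relates to products of random matrices. Engelken (2023) connects the conditioning of long Jacobian products in recurrent networks to their Lyapunov spectrum. Newman (1986) computed that spectrum for independent Gaussian matrices. The closest result to our Theorem 4.1 is due to Bednarski et al. (2025). They perturb a fixed bounded sequence of matrices by noise of size $\eta$ and obtain gaps of order $\eta^2$ per step between all consecutive log singular values, with constants that depend on the dimension. We bound only gaps from the top singular value. In exchange, we obtain the dependence on dimension and rank, which decides the memory, and we allow the matrices to react to the noise through the state. We use the $L^2$ contraction method of Furstenberg (1963), applied to non-stationary products by Goldsheid (2022). Our new step is a one-dimensional scaling argument that gives the contraction rate.

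## 3. Preliminaries

### 3.1 Data Generating Process

Consider a network with state $h_t\in\mathbb R^n$, fixed parameter $\theta\in\mathbb R^P$, and inputs $x_t$ of $b$ bits each. We assume $3\le n\le P$ and $b\le P$. From a fixed $h_0$, the network evolves for $t=1,\dots,T$ as
$$a_t=(W+\eta Z_t)h_{t-1}+\eta z_t,\qquad h_t=f_t(a_t,x_t;\theta).\tag{1}$$
The entries of $Z_t\in\mathbb R^{n\times n}$ and $z_t\in\mathbb R^n$ are independent $N(0,1/n)$ variables, and $0<\eta\le1$. Thus weights and biases receive fresh noise at each step, a training scheme studied by Jim et al. (1996).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_i$ for the $i$th largest singular value. The maps $f_t$ and $W=W(\theta)$ are continuously differentiable. We assume $\|W\|\le1$ and $|h_t|\le R$ for some $R\ge1$.

The bound on $W$ only fixes the unit in which noise is measured, because any gain can be placed in $f_t$. For example, every tanh network has the form $f_t(a,x)=\tanh(wa+Ux+w_0)$ for some scalar $w$. Taking $W=I$ covers any differentiable cell with bounded state. No bound is imposed on the derivatives of $f_t$.

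### 3.2 Problem Formulation

The inputs and the differentiable losses $\ell_t$ are arbitrary and fixed in advance. At time $t$, an *online algorithm* reads $x_t$ and updates its memory. It then receives $c_t=\nabla\ell_t(h_t)$ and outputs an estimate $\hat g_t$ of
$$g_t=\nabla_\theta\,\ell_t(h_t),$$
where the noise is held fixed in the differentiation. This is the gradient that BPTT or RTRL would return for (1). The algorithm is *$(\epsilon,\beta)$-accurate* if, for all inputs and losses,
$$\Pr\big(|\hat g_t-g_t|\le\epsilon|g_t|\text{ for all }t\le T\big)\ge1-\beta .$$

The algorithm knows the network and has read-only access to all random numbers, including the noise. This models regeneration from a seed, and Remark 6.3 removes it in the main case. The algorithm may keep exact copies of the state at prespecified times, called *checkpoints*. Everything else that it retains must fit in $M$ bits. Our algorithm uses one checkpoint, while our lower bound allows any number. Arithmetic within a step is exact.

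Let $K\ge n^2+P$ bound the cost of one step of (1) together with one vector–Jacobian product. All logarithmic factors are collected in
$$L=\log\frac{6nPRT}{\eta\epsilon\beta}.$$
We count a floating-point exponent as $O(L)$ bits, that is, we disregard overflow and underflow.

## 4. Gradient Decomposition

Let $D_t=\partial_af_t$, so that the one-step Jacobian is
$$J_t=\frac{\partial h_t}{\partial h_{t-1}}=D_t(W+\eta Z_t).$$
Let $F_t\in\mathbb R^{n\times P}$ be the derivative of $h_t$ with respect to $\theta$ when $h_{t-1}$ is held fixed. The sensitivity $G_t=dh_t/d\theta$ satisfies
$$G_0=0,\qquad G_t=J_tG_{t-1}+F_t,\qquad g_t=G_t^\top c_t.$$
For $u\le t$, write $\Phi_{t,u}=J_t\cdots J_{u+1}$ and $B_{t,u}=\sum_{u<v\le t}\Phi_{t,v}F_v$, with $\Phi_{t,t}=I$. Then
$$G_t=\underbrace{B_{t,u}}_{\text{recent part}}+\underbrace{\Phi_{t,u}G_u}_{\text{delayed part}}.\tag{2}$$

The recent part can be recovered from $h_u$ and the inputs after time $u$. The delayed part depends on the entire earlier history, but it acts only through $\Phi_{t,u}$. The next theorem shows that this matrix loses numerical rank at a rate that no choice of network can prevent. We set $0/0=0$.

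**Theorem 4.1 (Rank collapse).** *For every network of the form (1), every input sequence, every $2\le r<n$ and all $0\le u<u+s\le T$,*
$$\mathbb E\,\frac{\sigma_{r+1}(\Phi_{u+s,u})}{\sigma_1(\Phi_{u+s,u})}\le n^{3/2}\exp\Big(-\frac{\eta^2rs}{128\,n}\Big).$$
*The bound does not require the states to be bounded.*

The network cannot compensate for the noise because the state sees each noise matrix in only one direction. The other directions perturb the Jacobian and leave the trajectory unchanged. Appendix A makes this precise, and Appendix B proves the theorem.

## 5. Online Gradient Evaluation

We first examine the two standard ways of saving memory, each of which handles one term of (2). We then combine them, and finally describe how the required subspaces are computed.

### 5.1 Truncated Estimator

A backward pass from time $t$ to time $u$, started at a vector $v$, returns both $B_{t,u}^\top v$ and $\Phi_{t,u}^\top v$ at cost $O((t-u)K)$. Truncated BPTT outputs $B_{t,u}^\top c_t$. It is accurate only when the delayed part is small, which may fail even for long windows (Section 7.1).

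### 5.2 Low-Rank Estimator

Alternatively, one can store a matrix of rank $r$ in place of $G_t$, using $O(rP)$ numbers. This suits the delayed part but not the recent part. In a tanh network, $F_tF_t^\top$ is a multiple of $D_t^2$. Hence $G_1=F_1$ already has $n$ comparable singular values when no unit is saturated.

### 5.3 Lagged Low-Rank (LLR) Estimator

Fix a rank $r$, a window $s$ and a tolerance $\delta$. Let $t_j=js$, and abbreviate $\Phi_j=\Phi_{t_j,t_{j-1}}$ and $B_j=B_{t_j,t_{j-1}}$. The algorithm replaces $G_{t_j}$ by $V_jC_j$, where $V_j\in\mathbb R^{n\times r}$ has orthonormal columns and $C_j\in\mathbb R^{r\times P}$. Set $C_0=0$, and for $j\ge1$ define
$$H_j=\Phi_jV_{j-1}C_{j-1}+B_j,\qquad C_j=\operatorname{round}(V_j^\top H_j).\tag{3}$$
The basis $V_j$ is computed from the *next* block, so $C_j$ is formed just after time $t_{j+1}$. The matrix $H_j$ is never formed. Instead, $r$ backward passes through block $j$, started at the columns of $V_j$, give $V_j^\top\Phi_j$ and $V_j^\top B_j$. The inputs of block $j$ are then discarded.

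For $t\le s$ the algorithm uses BPTT. For $t_j<t\le t_{j+1}$ with $j\ge1$, it outputs
$$\hat g_t=\big(B_{t,t_{j-1}}+\Phi_{t,t_{j-1}}V_{j-1}C_{j-1}\big)^\top c_t.\tag{4}$$
During this period it retains the checkpoint $h_{t_{j-1}}$, at most $2s$ inputs, and $C_{j-1}$.

### 5.4 Computing the Subspaces

We use the randomized range finder of Halko et al. (2011). Draw once an $n\times r$ standard Gaussian matrix $\Xi$. Compute $\Phi_{j+1}^\top\Xi$ by $r$ backward passes. Let $V_j$ be an orthonormal $n\times r$ matrix, chosen by a fixed rule, whose range contains the range of this product. It can be recomputed from the buffer whenever it is needed.

To round a nonzero matrix $Y\in\mathbb R^{r\times P}$, let $2^e$ be the least power of two that bounds its entries in absolute value. Replace each entry by the nearest multiple of $2^e\delta/\sqrt{rP}$. The zero matrix is left unchanged. Since $2^{e-1}\le\|Y\|$,
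$$\|\operatorname{round}(Y)-Y\|\le\delta\|Y\|.\tag{5}$$

## 6. Theoretical Guarantees

This section establishes the accuracy and the optimality of the LLR estimator.

**Theorem 6.1 (Accuracy).** *Let $\epsilon,\beta\in(0,1)$, and let $2\le r<n$ with $r\le2\sqrt n/\eta$. Take*
$$s=\Big\lceil\frac{2000\,nL}{r\eta^2}\Big\rceil,\qquad\delta=e^{-9L}.$$
*For every network of the form (1):*

1. *The LLR estimator is $(\epsilon,\beta)$-accurate.*
2. *It uses one checkpoint and $O\big(L\{rP+nb/(r\eta^2)\}\big)$ bits.*
3. *With a workspace of $O(sn+rP)$ real numbers beyond that of the cell, it produces the sum of the $\hat g_t$ over each block in $O(rK)$ amortized operations per step. Any individual $\hat g_t$ is available at time $t$ for $O(sK)$ further operations.*

The proof is in Appendix C. The choice $r=2$ gives a constant-factor overhead in time. Balancing the two terms in the second claim gives the best possible memory.

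**Theorem 6.2 (Optimality).** *Suppose $10^4b\le P\le nb/\eta^2$, and let*
$$M^*=\min\Big\{nP,\ \frac{\sqrt{nbP}}{\eta}\Big\}.$$

1. *For every network of the form (1), an LLR estimator is $(\epsilon,\beta)$-accurate with one checkpoint and $O(M^*L)$ bits.*
2. *There is a network of the form (1), with $R=2$ and $T\le nP$, on which every $(1/8,1/3)$-accurate online algorithm needs at least $M^*/6400$ bits. This holds with any number of checkpoints and unlimited computation.*

The proof is in Appendix D.

**Remark 6.3.** For $r=2$, the block-sum implementation does not need to reread the noise. With the buffered states and $V_j$ kept in the workspace, each matrix $[Z_t,z_t]$ is multiplied by only $2r+3=7$ vectors. Each product can be drawn from its Gaussian conditional law given the earlier ones, as in Lu (2021). This preserves the joint law and takes $O(n)$ numbers per buffered step.

## 7. Examples

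### 7.1 Toy Example I

We first show that truncation alone cannot attain Theorem 6.2. Let $\chi$ be a smooth map that is the identity on the unit ball and takes values in the ball of radius 2. Consider a single integrator, with $W=I$ and $f_t(a;\theta)=\chi\{(a_1+\theta_1)e_1\}$. Take $\theta=0$, $h_0=0$ and $T=\lfloor n/(100\eta^2)\rfloor$, and let the final loss be the first state coordinate.

By the calculation in Part II of Appendix D, the state stays inside the unit ball with probability at least $0.989$. In that case
$$g_{T,1}=\sum_{u=1}^T\pi_u,\qquad\pi_u=\prod_{v=u+1}^T\{1+\eta(Z_v)_{11}\}.$$
Read backward, $\pi_u$ is a martingale with mean 1 and variance at most $0.0101$. By Doob's inequality, all $\pi_u$ lie in $[1/2,3/2]$ with probability at least $0.959$. On both events, any window of length at most $T/2$ has relative error at least $1/6$. Truncation therefore needs a window of order $n/\eta^2$.

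### 7.2 Toy Example II

Let $W=0$, $\eta=1$ and $f_t(a)=a$, so that the Jacobians are independent Gaussian matrices. Their Lyapunov exponents are
$$\lambda_i=\tfrac12\big\{\log(2/n)+\psi_0((n-i+1)/2)\big\},$$
where $\psi_0$ is the digamma function (Newman, 1986). Thus $\lambda_1-\lambda_{r+1}=\Theta(r/n)$ for $r\le n/2$. The factor $r/n$ in Theorem 4.1 cannot be improved beyond a constant.

### 7.3 Dense Networks

Let $P,K=\Theta(n^2)$ and $b=\Theta(n)$. Theorem 6.2 gives the memory $\min\{n^3,n^2/\eta\}$ up to the factor $L$. If $P$ exceeds $nb/\eta^2$ by a constant factor, take $r=2$ in the upper bound and leave the surplus parameters unused in the lower bound.

| Method | Memory | Amortized time | Steps between gradient sums |
|---|---|---|---|
| BPTT | $nT$ | $n^2$ | $T$ |
| RTRL | $n^3$ | $n^4$ | $1$ |
| Schmidhuber (1992) | $n^3$ | $n^3$ | $n$ |
| LLR, $r=2$ | $n^2L/\eta^2$ | $n^2$ | $nL/\eta^2$ |
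| LLR, $r\asymp1/\eta<n$ | $n^2L/\eta$ | $n^2/\eta$ | $nL/\eta$ |

*Table 1. Orders of cost. The first three methods are exact, and LLR is $(\epsilon,\beta)$-accurate.*

At $\eta=n^{-1/2}$, for instance, both RTRL and truncation need cubic memory in the worst case, while LLR needs $O(n^{5/2}L)$.

## 8. Conclusion

We determined, up to one logarithmic factor, the memory needed to compute gradients online in a dense recurrent network with weight noise. A short buffer and a low-rank summary of the earlier past attain it. Several extensions remain. First, our proof needs fresh noise at each step, and the case of a single perturbation of the weights is open. Second, as with the exactness of RTRL itself, the guarantee is for a fixed parameter. Third, we have not optimized the constants or run experiments, so the window needed in practice is unknown.

## Appendix A. More Details about the Noise

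We separate the noise that moves the state from the noise that does not. This is the Gaussian conditioning technique; see, for example, Bolthausen (2014).

**Lemma A.1.** *The process (1) can be realized together with a $\sigma$-field $\mathcal F$ for which all $h_t,a_t,D_t,F_t,c_t$ are $\mathcal F$-measurable and, conditionally on $\mathcal F$:*

*(a) $Z_1,\dots,Z_T$ are independent.*

*(b) For a unit vector $e\perp h_{t-1}$, the vector $Z_te$ is $N(0,I/n)$ and is independent of the restriction of $Z_t$ to $e^\perp$.*

*(c) For unit vectors $p,q$, the variable $p^\top Z_tq$ is Gaussian with variance at least $1/\{n(1+|h_{t-1}|^2)\}$.*

*Proof.* Let $\bar h_t=(h_t,1)\in\mathbb R^{n+1}$, and let $\Pi_t$ be the orthogonal projector onto $\bar h_{t-1}^\perp$. Let $Z_t^\circ$ and $Z_t'$ be independent sequences of $n\times(n+1)$ matrices with independent $N(0,1/n)$ entries. Define recursively
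$$[Z_t,z_t]=Z_t^\circ(I-\Pi_t)+Z_t'\Pi_t.$$
Given the past, $\Pi_t$ is fixed, and the rows of this matrix are independent $N(0,I/n)$ vectors. The process therefore has the required law.

Since $[Z_t,z_t]\bar h_{t-1}=Z_t^\circ\bar h_{t-1}$, induction shows that $a_t$ and $h_t$ are measurable with respect to $\mathcal F=\sigma(Z_1^\circ,\dots,Z_T^\circ)$. So are $D_t$, $F_t$, $c_t$ and $\Pi_t$. The $Z_t'$ are independent of $\mathcal F$, which gives (a).

If $e\perp h_{t-1}$, then $\Pi_t(e,0)=(e,0)$, so $Z_te=Z_t'(e,0)$. For $w\perp e$, the random part of $Z_tw$ is $Z_t'\Pi_t(w,0)$, and $\Pi_t(w,0)\perp(e,0)$. This gives (b). Finally,
$$\operatorname{Var}(p^\top Z_tq\mid\mathcal F)=\frac{|\Pi_t(q,0)|^2}{n}=\frac1n\Big(1-\frac{\langle q,h_{t-1}\rangle^2}{1+|h_{t-1}|^2}\Big),$$
which gives (c). ∎

## Appendix B. Proof of Theorem 4.1

The proof has four parts. Part I shows that a homogeneous function of a Gaussian vector cannot be nearly constant. Part II introduces a ratio of volumes whose mean square over planes is conserved. Part III combines these facts into a contraction at each step. Part IV converts the contraction into a bound on singular values.

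Throughout, $k=r+1$ and $t=u+s$, and expectations are conditional on $\mathcal F$.

**Part I.** Let $y\sim N(\mu,\eta^2I/n)$ in $\mathbb R^n$, with $|\mu|\le1$. Let $\Gamma\ge0$ be measurable and satisfy $\Gamma(\lambda y)=\lambda^{-\nu}\Gamma(y)$ for all $\lambda>0$, where $0<\nu\le n/2$. We claim that
$$\{\mathbb E\Gamma(y)\}^2\le\exp\Big(-\frac{\nu^2\eta^2}{4n}\Big)\,\mathbb E\Gamma(y)^2.\tag{6}$$

We use a change of measure in the manner of Chapman & Robbins (1951). Put $\alpha=\nu\eta^2/(4n)\le1/8$ and $\lambda=1-\alpha$. Let $p$ and $p_\lambda$ be the densities of $y$ and $\lambda y$. By Cauchy–Schwarz,
$$\lambda^{-2\nu}\{\mathbb E\Gamma(y)\}^2=\Big(\int\Gamma p_\lambda\Big)^2\le\mathbb E\Gamma(y)^2\int\frac{p_\lambda^2}{p}.$$
Gaussian integration gives
$$\int\frac{p_\lambda^2}{p}=\{1-(1-\lambda^2)^2\}^{-n/2}\exp\Big\{\frac{n\alpha^2|\mu|^2}{(2-\lambda^2)\eta^2}\Big\}.$$
Since $1-\lambda^2\le2\alpha\le1/4$, the first factor is at most $e^{3n\alpha^2}$. The second is at most $e^{n\alpha^2/\eta^2}$. Their product is at most $e^{4n\alpha^2/\eta^2}$. Also $\lambda^{2\nu}\le e^{-2\nu\alpha}$, and
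$$-2\nu\alpha+\frac{4n\alpha^2}{\eta^2}=-\frac{\nu^2\eta^2}{4n}.$$
This proves (6).

**Part II.** For a matrix $A$ and a subspace $\mathcal U$, let $\det(A|_{\mathcal U})\ge0$ be the factor by which $A$ multiplies volumes in $\mathcal U$. For $\dim\mathcal U=k$ and a two-dimensional subspace $S\subset\mathcal U$, define
$$\psi(A;\mathcal U,S)=\frac{\det(A|_{\mathcal U})}{\det(A|_S)^{k/2}}$$
if $A$ is injective on $\mathcal U$, and $\psi=0$ otherwise. In the injective case,
$$\psi(A'A;\mathcal U,S)=\psi(A;\mathcal U,S)\,\psi(A';A\mathcal U,AS).\tag{7}$$

Let $dS$ denote the uniform probability measure on the two-dimensional subspaces of a given $k$-dimensional space. For $A$ injective on $\mathcal U$ and measurable $\varphi\ge0$,
$$\int_{S\subset\mathcal U}\psi(A;\mathcal U,S)^2\varphi(AS)\,dS=\int_{S\subset A\mathcal U}\varphi(S)\,dS.\tag{8}$$
Indeed, the tangent space at $S$ is $\operatorname{Hom}(S,\mathcal U/S)$. The differential of $S\mapsto AS$ sends $X$ to $\bar AX(A|_S)^{-1}$, where $\bar A$ is the induced map on the quotient. Its volume factor is $(\det\bar A)^2\det(A|_S)^{-(k-2)}$. Since $\det\bar A=\det(A|_{\mathcal U})/\det(A|_S)$, this equals $\psi^2$. Thus (8) is the change-of-variables formula.

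**Part III.** For $u\le v\le t$, set
$$\Psi_v(\mathcal U,S)=\mathbb E\,\psi(\Phi_{t,v};\mathcal U,S),\qquad N_v=\sup_{\mathcal U}\int_{S\subset\mathcal U}\Psi_v(\mathcal U,S)^2\,dS.$$
Then $N_t=1$. We show that, for $u<v\le t$,
$$N_{v-1}\le\rho N_v,\qquad\rho=\exp\Big\{-\frac{(k-2)^2\eta^2}{16n}\Big\}.\tag{9}$$

Fix $\mathcal U$. By (7) and Lemma A.1(a), we have $\Psi_{v-1}(\mathcal U,S)=\mathbb E\Gamma_S$, where
$$\Gamma_S=\psi(J_v;\mathcal U,S)\,\Psi_v(J_v\mathcal U,J_vS),$$
and $\Gamma_S=0$ if $J_v$ is not injective on $\mathcal U$. By (8), $\int\Gamma_S^2\,dS\le N_v$ for every value of $J_v$.

Now fix $S$. Because it has dimension two, it contains a unit vector $e\perp h_{v-1}$. By Lemma A.1(b), the vector
$$y=(W+\eta Z_v)e\sim N(We,\eta^2I/n)$$
is independent of the restriction of $Z_v$ to $e^\perp$. Condition on that restriction and regard $\Gamma_S$ as a function of $y$.

Replacing $y$ by $\lambda y$ replaces $J_v$ by $J_v\{I+(\lambda-1)ee^\top\}$. The factor in braces preserves both $\mathcal U$ and $S$, and it has determinant $\lambda$ on each. Hence $J_v\mathcal U$ and $J_vS$ are unchanged, and $\Gamma_S$ is multiplied by $\lambda^{1-k/2}$.

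We can therefore apply (6) with $\nu=(k-2)/2$. Removing the conditioning by Jensen's inequality gives $(\mathbb E\Gamma_S)^2\le\rho\,\mathbb E\Gamma_S^2$. Integrating over $S$ proves (9).

**Part IV.** Write $\Phi=\Phi_{t,u}$, with singular values $\sigma_i$. By (9), $N_u\le\rho^s$. Since $\det(\Phi|_S)\le\sigma_1^2$, every $k$-dimensional $\mathcal U$ satisfies
$$\mathbb E\,\frac{\det(\Phi|_{\mathcal U})}{\sigma_1^k}\le\int\Psi_u(\mathcal U,S)\,dS\le\rho^{s/2}.$$
Over the $\binom nk$ coordinate subspaces, the numbers $\det(\Phi|_{\mathcal U})^2$ are the principal minors of order $k$ of $\Phi^\top\Phi$. Their sum is at least $(\sigma_1\cdots\sigma_k)^2$, so the sum of their square roots is at least $\sigma_1\cdots\sigma_k$. Consequently,
$$\mathbb E\Big(\frac{\sigma_{r+1}}{\sigma_1}\Big)^r\le\mathbb E\,\frac{\sigma_1\cdots\sigma_k}{\sigma_1^k}\le n^{r+1}\exp\Big\{-\frac{s(r-1)^2\eta^2}{32n}\Big\}.$$
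Take $r$th roots and apply Jensen's inequality. For $r\ge2$ we have $(r+1)/r\le3/2$ and $(r-1)^2/r\ge r/4$. Averaging over $\mathcal F$ completes the proof. ∎

## Appendix C. Proof of Theorem 6.1

Part I shows that the RTRL recursion is well conditioned. Part II shows that the computed subspaces are accurate. Part III deduces the error bound deterministically, and Part IV counts the resources. Set
$$\gamma=\frac{\beta}{6T^2},\qquad\kappa=\frac{3nR}{\eta\gamma^2}.$$
The definition of $L$ gives
$$4T\kappa^2/\epsilon\le e^{9L},\qquad2n^{9/2}/\gamma^3\le e^{6L}.\tag{10}$$

**Part I.** We show that, with probability at least $1-3T^2\gamma$,
$$\|Q\Phi_{t,u}\|\,\|G_u\|\le\kappa\|QG_t\|\quad\text{for all }0\le u<t\le T\text{ and }Q\in\{I,c_t^\top\}.\tag{11}$$
The argument is Gaussian anti-concentration, as in the smoothed analysis of condition numbers (Sankar et al., 2006).

Fix $u,t,Q$ and put $A=Q\Phi_{t,u+1}D_{u+1}$. By (2),
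$$QG_t=A(W+\eta Z_{u+1})G_u+QB_{t,u}.$$
Condition on $\mathcal F$ and on all $Z_v$ with $v\ne u+1$. Then $A$, $G_u$ and $QB_{t,u}$ are fixed. If $A=0$ or $G_u=0$, there is nothing to prove.

Otherwise choose unit vectors $p,q$ with $|A^\top p|=\|A\|$ and $|G_uq|=\|G_u\|$. By Lemma A.1(a) and (c), $p^\top QG_tq$ is Gaussian with standard deviation at least
$$\varsigma=\frac{\eta\|A\|\|G_u\|}{R\sqrt{2n}}.$$
Whatever its mean, its absolute value is below $\gamma\varsigma$ with probability at most $\gamma$. Hence $\|QG_t\|\ge\gamma\varsigma$ with probability at least $1-\gamma$.

By Markov's inequality, $\|Z_{u+1}\|_F^2\le n/\gamma$ with probability at least $1-\gamma$. In that case $\|Q\Phi_{t,u}\|\le2\sqrt{n/\gamma}\,\|A\|$. The two bounds together give the inequality in (11). There are at most $T(T+1)+T\le3T^2$ failure events in total.

**Part II.** We show that, with probability at least $1-3T\gamma$, every completed block satisfies
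$$\|\Phi_{j+1}(I-V_jV_j^\top)\|\le\delta\|\Phi_{j+1}\|.\tag{12}$$

Drop the indices. Let $U_1$ contain the top $r$ left singular vectors of $\Phi$, and let $\Xi_1=U_1^\top\Xi$. Since $\Xi$ is independent of $\Phi$, the matrix $\Xi_1$ is $r\times r$ standard Gaussian. Put $Y=I-\Xi\,\Xi_1^{-1}U_1^\top$. Then $U_1^\top Y=0$, and the range of $\Phi^\top(I-Y)$ lies in the range of $V$. Therefore
$$\|(I-VV^\top)\Phi^\top\|\le\|\Phi^\top Y\|\le\sigma_{r+1}(\Phi)\,\big(1+\|\Xi\|\|\Xi_1^{-1}\|\big).$$

Each of the following three bounds fails with probability at most $\gamma$.

- By Markov's inequality, $\|\Xi\|^2\le nr/\gamma$.
- We have $\|\Xi_1^{-1}\|\le r^{3/2}/\gamma$. Indeed, $\|\Xi_1^{-1}\|_F^2=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other rows. Each $d_i$ is distributed as $|N(0,1)|$, so $\Pr(\min_id_i<\gamma/r)\le\gamma$.
- By Theorem 4.1, Markov's inequality and the choice of $s$, we have $\sigma_{r+1}(\Phi)\le\gamma^{-1}n^{3/2}e^{-15L}\|\Phi\|$.

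When all three hold, the left side of (12) is at most $2n^{9/2}\gamma^{-3}e^{-15L}\|\Phi\|$. By (10), this is at most $\delta\|\Phi\|$.

**Part III.** Suppose (11) and (12) hold, which has probability at least $1-\beta$. For $i\ge2$, let
$$\Delta_i=\Phi_i(V_{i-1}C_{i-1}-H_{i-1}).$$
By (5) and (12), $\|\Delta_i\|\le2\delta\|\Phi_i\|\|H_{i-1}\|$. By (2) and (3), $H_1=G_{t_1}$ and
$$H_i-G_{t_i}=\Phi_i(H_{i-1}-G_{t_{i-1}})+\Delta_i.$$
Iterating gives
$$H_j-G_{t_j}=\sum_{i=2}^j\Phi_{t_j,t_i}\Delta_i.\tag{13}$$

We prove by induction that $\|H_j\|\le2\|G_{t_j}\|$. This holds for $j=1$. If it holds for all indices below $j$, then (11) gives
$$\|\Delta_i\|\le4\delta\|\Phi_i\|\|G_{t_{i-1}}\|\le4\delta\kappa\|G_{t_i}\|\qquad(2\le i\le j).\tag{14}$$
Apply (11) once more to each term of (13), using $\kappa\ge1$ for the term $i=j$. By (10),
$$\|H_j-G_{t_j}\|\le4T\delta\kappa^2\|G_{t_j}\|\le\epsilon\|G_{t_j}\|.$$
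This closes the induction.

Now let $t_j<t\le t_{j+1}$. Equation (4) reads $\hat g_t=(B_{t,t_j}+\Phi_{t,t_j}H_j)^\top c_t$. Every $t_i$ in (13) is strictly less than $t$, so (11) applies with $Q=c_t^\top$. Together with (14), it yields
$$|\hat g_t-g_t|\le\sum_{i=2}^j\|c_t^\top\Phi_{t,t_i}\|\,\|\Delta_i\|\le4T\delta\kappa^2|g_t|\le\epsilon|g_t|.$$
This proves the first claim.

**Part IV.** The buffer takes $2sb$ bits. The matrix $C_j$ consists of one exponent and $rP$ integers of $O(L)$ bits each. All buffered states and the bases $V_j$ can be recomputed from the checkpoint. This proves the second claim.

For the third, keep the buffered states, the vectors $c_t$ and the current basis in the workspace. The update (3) takes $2r$ backward passes of length $s$ and $O(r^2P)$ further operations. The assumption $r\le2\sqrt n/\eta$ implies $r\le s$, so the total is $O(rsK)$ per block.

The sum of (4) over a block takes one backward pass of length at most $2s$, with $c_t$ added at step $t$, followed by multiplication with $C_{j-1}^\top V_{j-1}^\top$. This costs $O(sK)$, and so does an individual $\hat g_t$. ∎

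## Appendix D. Proof of Theorem 6.2

Let $r^*=\sqrt{nb/P}/\eta$. Then $1\le r^*\le\sqrt n/\eta$ and $M^*=P\min\{n,r^*\}$. Part I proves the upper bound. Part II builds a network whose sensitivity retains a large table of input bits despite the noise. Part III shows that an accurate algorithm must store a constant fraction of that table.

**Part I.** If $r^*\le n-1$, apply Theorem 6.1 with $r=\max\{2,\lceil r^*\rceil\}$. Then $rP\le2r^*P$ and $nb/(r\eta^2)\le r^*P$.

Otherwise take $r=n$ and $s=1$. Then $V_jV_j^\top=I$, so (12) holds trivially, and Parts I and III of Appendix C give accuracy. The memory is $O(nPL)$. In both cases the memory is $O(M^*L)$.

**Part II.** Set
$$k=\min\{n,\lfloor r^*\rfloor\},\qquad m=\Big\lfloor\frac{P}{100b}\Big\rfloor,\qquad T=km,\qquad d=mb.$$
Then $d\ge P/200$ and $\eta^2kT/n\le1/100$. In particular,
$$(1+\eta^2k/n)^T-1\le0.0101.\tag{15}$$

Split the first $d$ parameters into $\theta_1,\dots,\theta_m\in\mathbb R^b$. Enumerate $\{1,\dots,k\}\times\{1,\dots,m\}$ as $(i_t,j_t)_{t\le T}$. Let $\Lambda$ project onto the first $k$ coordinates, and let $\chi$ be as in Section 7.1. With $W=I$ and $x\in\{\pm1\}^b$, define
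$$f_t(a,x;\theta)=\chi\big(\Lambda a+e_{i_t}\langle\theta_{j_t},x\rangle\big).$$
Take $\theta=0$ and $h_0=0$, and draw the inputs independently and uniformly. The states then depend only on the noise, so checkpoints reveal nothing about the inputs.

Let a tilde denote the same network with $\chi$ removed. The sequence $\tilde h_t$ is a martingale with
$$\mathbb E(1+|\tilde h_t|^2)=(1+\eta^2k/n)^t.$$
By (15) and Doob's inequality, $\max_t|\tilde h_t|<1$ with probability at least $0.989$. On this event $G_T=\tilde G_T$.

Let $\xi_t\in\mathbb R^P$ contain $x_t$ in block $j_t$ and zeros elsewhere. Then $\tilde J_t=\Lambda(I+\eta Z_t)$ and $\tilde F_t=e_{i_t}\xi_t^\top$. We compare
$$\tilde G_T=\sum_t\tilde\Phi_{T,t}e_{i_t}\xi_t^\top\qquad\text{with}\qquad X=\sum_te_{i_t}\xi_t^\top.$$
The first $k$ rows $X_1,\dots,X_k$ of $X$ are independent uniform elements of $\{\pm1\}^d$, padded with zeros.

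As $v$ increases from $t$, the vector $\tilde\Phi_{v,t}e_{i_t}$ is a martingale with second moment $(1+\eta^2k/n)^{v-t}$. The $\xi_t$ are centered, independent of each other and independent of the noise. Hence (15) gives
$$\mathbb E\|\tilde G_T-X\|_F^2=b\sum_t\mathbb E|\tilde\Phi_{T,t}e_{i_t}-e_{i_t}|^2\le0.0101\,kd.\tag{16}$$

**Part III.** We finish with an indexing argument from one-way communication (Kremer et al., 1999). Let all earlier losses be zero, and let $\ell_T(h)=\langle e_\iota,h\rangle$, where $\iota$ is independent and uniform on $\{1,\dots,k\}$. By (16) and Markov's inequality,
$$|\tilde G_T^\top e_\iota-X_\iota|\le\sqrt d/3$$
with probability at least $0.909$.

Consider any $(1/8,1/3)$-accurate algorithm. With probability at least $2/3-0.011-0.091>1/2$, it succeeds and both of the preceding events hold. In that case $|g_T|\le4\sqrt d/3$, and
$$|\hat g_T-X_\iota|\le\frac18\cdot\frac43\sqrt d+\frac13\sqrt d=\frac12\sqrt d.$$
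Each wrong sign contributes at least 1 to the squared distance. The signs of the first $d$ coordinates of $\hat g_T$ therefore differ from $X_\iota$ in at most $d/4$ places.

Let $Y$ be the $M$-bit memory after $x_T$ has been read. Let $\omega$ collect the noise and the algorithm's random numbers. For each $i$, the answer to $c_T=e_i$ is a function of $(Y,\omega)$. Let $p_i$ be the probability that it has at most $d/4$ sign errors. We have shown that $\sum_ip_i\ge k/2$.

If $X_i$ were independent of $(Y,\omega)$, this probability would be at most $e^{-d/8}$ by Hoeffding's inequality. The data-processing inequality then bounds the mutual information:
$$\operatorname{MI}(X_i;Y,\omega)\ge p_id/8-\log2.$$
The rows $X_i$ are independent of each other and of $\omega$. Therefore
$$M\log2\ge\operatorname{MI}(X;Y\mid\omega)\ge\sum_{i=1}^k\operatorname{MI}(X_i;Y,\omega)\ge\frac{kd}{16}-k\log2.$$
Using $d\ge P/200$, $P\ge10^4$ and $k\ge\min\{n,r^*\}/2$, we conclude that
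$$M\ge k\Big(\frac P{2400}-1\Big)\ge\frac{kP}{3200}\ge\frac{M^*}{6400}.\qquad∎$$
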